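# LIMIT HOLD 'EM: SHARP BOUNDS ON LINEAR AGGREGATION IN DISTRIBUTED COMPRESSIVE SENSING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how much a large sensor network must share for each sensor to recover its own signal from compressive measurements. We treat the common and innovations model with independent Bernoulli–Gaussian coefficients in a known basis, long signals, noiseless measurements, and arbitrary linear aggregation. For one round of aggregation, two explicit curves separate three phases: exact recovery, mean-squared error of order $1/J$ for $J$ sensors, and error bounded away from zero. With $R$ rounds, exact recovery at a sensing rate $\epsilon$ above the innovation rate requires a communication rate proportional to the $R$-fold iterated logarithm of $1/\epsilon$, and we find the leading constant. With Gaussian measurement matrices, one round requires a rate of order at least $1/\epsilon$.

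***Index Terms*—** Distributed compressive sensing, joint sparsity, in-network computation, phase transitions

## 1. INTRODUCTION

In compressive sensing (CS), a sparse signal $x\in\mathbb R^N$ is recovered from $M<N$ linear measurements $y=\Phi x$. *Distributed compressive sensing* (DCS) concerns $J$ sensors that measure correlated signals separately [1, 2]. When each signal is a common component plus a sparse innovation, a central decoder lets each sensor pay for little more than its own innovation. The price is that all measurements travel to one location.

The *Texas Hold 'Em* algorithm of Schnelle et al. [3] removes this bottleneck. The network averages some *community* measurements, and each sensor decodes locally with the help of its *hold* measurements. The traffic per link no longer grows with $J$, but the guarantee, proved for orthogonal innovations of equal norm, is a squared error of order $1/J$. This leaves two questions. Does the error floor come from averaging, or from limited communication itself? And how much sharing does exact recovery take?

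In this paper, we answer both questions for noiseless linear aggregation and the Bernoulli–Gaussian model, with long signals and large networks. Let $p$ and $q$ be the sparsity rates of the innovations and the common component. Suppose that each sensor takes $mN$ measurements and that the network computes $dN$ linear combinations of them. In one round, the boundary of exact recovery is the polygonal curve through the points

$$
(d_r,m_r)=\big(pr+q(1-p^r),\ \ p+(1-p)qp^r\big),\qquad r=0,1,2,\dots \tag{1}
$$

An algorithm that we call *Showdown* succeeds above this curve. Below it, no choice of matrices, weights, or decoders has error of smaller order than $1/J$. Averaging attains that order down to a second curve, below which the error does not vanish. We also show that each additional round takes one more logarithm of the communication needed as $m$ approaches $p$.

Section 2 reviews the model and earlier work. Section 3 presents the algorithm and the main theorems, and Section 4 proves the lower bounds. Section 5 gives a numerical example, and Section 6 discusses the scope of the results.

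## 2. BACKGROUND

### 2.1. Compressive sensing (CS)

A matrix $\Phi$ has the restricted isometry property (RIP) of order $K$ with constant $\delta$ if $\big|\|\Phi x\|^2-\|x\|^2\big|\le\delta\|x\|^2$ for all $K$-sparse $x$. Unmarked norms are Euclidean or spectral. Suppose that $\Phi$ has the RIP of order $2K$ with $\delta=1/3$, that $x$ is $K$-sparse, and that $\|y-\Phi x\|\le\nu$. By Theorem 1.2 of [4], the program

$$
\widehat x=\operatorname{argmin}_{x'}\|x'\|_1\quad\text{s.t.}\quad\|\Phi x'-y\|\le\nu \tag{2}
$$

gives $\|\widehat x-x\|\le C\nu$. For fixed $\eta>0$, a normalized Gaussian $\lfloor\eta n\rfloor\times n$ matrix has, with high probability, this RIP for an order proportional to $n$ [5], as well as bounded norm.

For i.i.d. discrete–continuous signals, the optimal measurement rate is the information dimension [6], and spatial coupling attains it efficiently [7].

### 2.2. Distributed compressive sensing (DCS)

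We use the stochastic form of the model called JSM-1 in [1]. In a known orthonormal basis, which we take to be the standard one,

$$
x_j=z_c+z_j\in\mathbb R^N,\qquad j=1,\dots,J.
$$

All entries of $z_c,z_1,\dots,z_J$ are independent. An entry of $z_c$ is standard Gaussian with probability $q\in(0,1]$ and zero otherwise. The entries of each $z_j$ follow the same rule with probability $p\in(0,1)$. Sensor $j$ is *clean* at coordinate $i$ if $z_j(i)=0$.

Measurement bounds for central decoding appear in [1, 2] and, in terms of information dimension, in [8, 9]. In that language, $d_r$ is the joint dimension of $r$ signals, and $m_r$ is the conditional dimension of one more. The closest algorithms to ours are those of Valsesia et al. [10], who use one complete signal as side information. Their difference-of-innovations method is exact but pays for two innovations, while their Texas DOI method retains the $1/J$ floor. The corner $r=1$ of (1) rests on their idea. These works give no converse for limited aggregation.

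The problem also resembles the Gray–Wyner [11] and CEO [12, 13] problems. The former allows a nonlinear central encoder, and the latter charges for each sensor's message separately. Here a sum over all sensors counts as a single number. For one binary source, Wu [14] recently showed that linear lossy encoders cannot improve on time sharing, a conclusion similar in spirit to (1). Tradeoffs involving rounds are known in adaptive sparse recovery [15], and iterated logarithms occur in the communication complexity of sparse set disjointness [16].

## 3. THE SHOWDOWN ALGORITHM

### 3.1. Protocols and Showdown

We first specify the class of competing algorithms. In an *$R$-round protocol with rates $(m,d)$*, sensor $j$ acquires $y_j=\Phi_jx_j$, where $\Phi_j$ is fixed in advance and has $M\le mN$ rows. In round $t=1,\dots,R$, the network computes and broadcasts

$$
b_t=\sum_{j=1}^J B_{j,t}\,y_j. \tag{3}
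$$

The matrices $B_{j,t}$ are arbitrary measurable functions of $b_1,\dots,b_{t-1}$. The *board* $b=(b_1,\dots,b_R)$ has at most $dN$ entries. Sensor $j$ outputs any function $\widehat x_j$ of $(y_j,b)$.

Both the Averaged and the Combined Community algorithms of [3] are one-round protocols. If (3) is computed along a spanning tree, each link carries at most $dN$ numbers in each direction, whatever the value of $J$.

Showdown divides the coordinates into $n_0$ nearly equal *slices*. It assigns disjoint ordered *panels* of sensors to the slices, one panel to each.

---

**Algorithm 1** Showdown

**input:** integers $r_1<\dots<r_R$; panels of size $r_R$

1. Each panel member samples its signal directly on its slice. Each sensor $j$ takes hold measurements $A^hx_j$ of the coordinates it has not sampled.
2. Let $v(i)$ list the readings of the first $r_1$ panel members at coordinate $i$. In round 1, post $A^cv$. Every sensor computes $v\leftarrow\text{DECODE}(A^cv)$.
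3. In round $t=2,\dots,R$, post the first $r_t$ readings at every coordinate where no two posted readings agree.
4. Form side information $s(i)$ from the readings posted at $i$.

**output:** $\widehat x_j=\text{DECODE}(A^hx_j,s)$, completed by the direct samples

---

The matrices $A^c,A^h$ and the routine DECODE come from Lemma 3.3 below, and $s$ is specified in Section 3.3. Every posted number is linear in the direct samples, so it has the form (3). Those samples add about $1/n_0$ to the sensing rate, which can be made arbitrarily small in a large network.

### 3.2. Performance bounds

The error of a protocol is

$$
\mathcal E=\frac1{JN}\sum_j\mathbb E\|\widehat x_j-x_j\|^2.
$$

Let $\mathcal E_R(m,d,J)$ be the limit superior, as $N\to\infty$, of its infimum over $R$-round protocols with rates $(m,d)$. We call $(m,d)$ *$R$-exact* if, for every sufficiently large $J$, such protocols can recover all $J$ signals exactly with probability tending to one as $N\to\infty$.

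Let $\varphi$ be the piecewise linear function on $[0,\infty)$ with $\varphi(r)=p^r$ at the integers. It is convex and decreasing, and $\varphi(r)\ge p^r$ everywhere. Let $\rho\ge0$ solve $p\rho+q(1-\varphi(\rho))=d$, and define

$$
m_{\rm ex}(d)=p+(1-p)q\varphi(\rho),\qquad m_{\rm av}(d)=p+(1-p)(q-d)_+ .
$$

The graph of $m_{\rm ex}$ is the curve through (1), and $m_{\rm av}(d)<m_{\rm ex}(d)$ for $d>0$.

The intuition is that posting $r$ readings of a coordinate costs $pr$ for their innovations, and leaves the common value hidden with probability $p^r$. The first theorem shows that no linear mixing of sensors and coordinates improves on this trade.

**Theorem 3.1.** *In the model of Section 2.2, fix $m,d>0$. There are constants $c,C>0$, independent of $J$ and $R$, such that the following hold for all sufficiently large $J$.*

*(a) If $m>m_{\rm ex}(d)$, then $(m,d)$ is 1-exact.*

*(b) If $m_{\rm av}(d)<m<m_{\rm ex}(d)$, then $(m,d)$ is not 1-exact, and*

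$$
c/J\le\mathcal E_1(m,d,J)\le C/J.
$$

*(c) If $m<m_{\rm av}(d)$, then $\mathcal E_R(m,d,J)\ge c$ for every $R$.*

The second theorem measures the value of interaction. Write $\log^{(R)}$ for the $R$-fold iterated logarithm, and $\log^*x$ for the number of logarithms needed to bring $x$ down to at most one.

**Theorem 3.2.** *In the same model, let $d_R^*(\epsilon)=\inf\{d:(p+\epsilon,d)\text{ is $R$-exact}\}$. For fixed $R$, as $\epsilon\to0$,*

$$
d_R^*(\epsilon)=(1+o(1))\,\frac{p}{\log(1/p)}\,\log^{(R)}(1/\epsilon).
$$

*For fixed $\eta>0$, sufficiently small $\epsilon$, and $q\le d\le(1-\eta)d_R^*(\epsilon)$, we have $\mathcal E_R(p+\epsilon,d,J)=\Theta(1/J)$ as $J\to\infty$.*

*For each fixed, sufficiently large $d$, the least $R$ for which $(p+\epsilon,d)$ is $R$-exact is $\log^*(1/\epsilon)+\mathcal O(1)$.*

### 3.3. Proofs of the upper bounds

We need stable compression with side information. The rate in the next lemma is the conditional information dimension, as one expects from [6–9]. We give a direct proof by concatenation, in the manner of Forney [17].

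**Lemma 3.3.** *Let $(v(i),s(i),V_i)$, $i\le n$, be i.i.d., where $V_i$ is one of finitely many subspaces of $\mathbb R^{k_1}\times\mathbb R^{k_2}$ and $(v(i),s(i))\in V_i$. Put*

$$
\delta=\mathbb E\dim\{v':(v',0)\in V_1\}.
$$

*For each $\eta>0$ there are a constant $C$, matrices $A$ with at most $(\delta+\eta)n$ rows and $\|A\|\le C$, and decoders with the following property. With probability tending to one, for all $\nu\ge0$ and all perturbations with $\|e\|+\|e'\|\le\nu$, the decoder recovers $v$ from $(Av+e,\ s+e',\ \nu)$ with error at most $C\nu$. It solves $\mathcal O(n)$ least-squares problems of constant size and one program (2).*

*Proof.* Fix a small $\gamma>0$. Split the letters into blocks of length $n_1$, and put $k=\lfloor(\delta+\eta/2)n_1\rfloor$. Let $\mathcal W$ be the union of those products $V$ of $n_1$ letter subspaces for which $\dim\{v':(v',0)\in V\}<k$. For large $n_1$, a block lies in $\mathcal W$ with probability at least $1-\gamma/2$.

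Let $A_0$ be a Gaussian matrix with $k$ rows, and set $\mathcal L(v',s')=(A_0v',s')$. For a fixed block $w$ and a product $V$ as above, the elements of $V+\mathbb Rw$ with zero second component form a space of dimension at most $k$. Hence $\mathcal L$ is almost surely injective on $V+\mathbb Rw$. By Fubini's theorem, we can fix $A_0$ so that this holds for almost every block and all such $V$. For a large constant $C_0$, a block $w$ is then *good* with probability at least $1-\gamma$, meaning that

$$
w\in\mathcal W\quad\text{and}\quad\|w'-w\|\le C_0\|\mathcal L(w'-w)\|\ \text{ for all }w'\in\mathcal W.
$$

Measure each block with $A_0$, and decode it to a point of $\mathcal W$ whose image is nearest to the observation. On a good block, the error is at most $2C_0$ times the norm of that block's perturbation. With probability tending to one, at most $2\gamma n$ letters lie outside good blocks. The resulting estimate $\widetilde v$ then satisfies $v-\widetilde v=f+g$, with $\|f\|_0\le2\gamma k_1n$ and $\|g\|\le2C_0\nu$.

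Append a matrix $A_1$ from Section 2.1 with $\lfloor\eta n/2\rfloor$ rows. If $\gamma$ was chosen small enough, it has the RIP of order $4\gamma k_1n$. Subtracting $A_1\widetilde v$ from its measurements gives $A_1f$ up to an error of $(1+2C_0\|A_1\|)\nu$. We estimate $f$ by (2) and add the result to $\widetilde v$. □

*Proof of Theorem 3.1(a).* Run Showdown with $R=1$, $r_1=r$, and $s=v$. Given the supports, $v(i)$ ranges over a subspace with one dimension for each panel member that is not clean. It has one more dimension if $z_c(i)\ne0$ and some member is clean. The mean dimension is $d_r$, so Lemma 3.3 without side information posts $v$ at rate $d_r+\eta$.

For a sensor $j$ outside the panel, fixing $v(i)$ leaves $x_j(i)$ free in exactly two cases. Either $j$ is not clean, or else $j$ is clean, $z_c(i)\neq0$, and no panel member is clean. These cases have total probability $m_r$, so hold measurements at rate $m_r+\eta$ suffice.

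We therefore approach each point (1) by taking $\eta$ small, $n_0$ large, and $J\ge rn_0$. For $r=0$ nothing is posted. Using consecutive values of $r$ on complementary sets of coordinates gives the segments between these points. □

*Proof of the upper bound in Theorem 3.1(b).* We use the averaging idea of [3] and assume only that $m>m_{\rm av}(d)$. Choose $0<d'<\min(d,q)$ with $m>m_{\rm av}(d')$, and select a fraction $d'/q$ of the coordinates. Split them into $n_0$ slices, each sampled directly by its own $\lfloor J/n_0\rfloor$ sensors.

The average readings equal $z_c+e$ on the selected coordinates, where $\|e\|^2\le2N/\lfloor J/n_0\rfloor$ with probability tending to one. Post $A(z_c+e)$, with $A$ from Lemma 3.3 for $\delta=q$. This has rate at most $d'+\eta$ and reveals $z_c$ on those coordinates with error $\mathcal O(\sqrt{N/J})$.

Each sensor uses this estimate as perturbed side information, so that $\delta=p$ on the selected coordinates. Elsewhere $\delta=p+(1-p)q$. The sensing rate is thus arbitrarily close to $m_{\rm av}(d')$, and the error is $\mathcal O(\sqrt{N/J})$ with probability tending to one.

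Finally, project $\widehat x_j$ onto the ball of radius $2\sqrt N$, which contains $x_j$ with probability tending to one. By the Cauchy–Schwarz inequality, the exceptional events contribute $o(1)$ to $\mathcal E$ as $N\to\infty$. □

*Proof of the upper bounds in Theorem 3.2.* Almost surely, two readings agree only if both sensors are clean. The probability that no two of $r$ readings agree is therefore

$$
\pi(r)=p^r+r(1-p)p^{r-1}.
$$

Take $r_1$ large, and set $r_{t+1}=\lfloor1/(r_t\pi(r_t))\rfloor$. Then $r_{t+1}\ge2r_t$ and

$$
\log r_{t+1}=(1+o(1))\,r_t\log(1/p). \tag{4}
$$

Round 1 has rate at most $pr_1+1+\eta$. With probability tending to one, round $t+1$ has rate at most $1/r_t+o(1)$. A budget $d=pr_1+2$ therefore suffices for every $R$. We stop posting if it is ever exhausted.

Let $s(i)$ be the agreed value at $i$, or zero if there is none. An agreed value equals $z_c(i)$, so Lemma 3.3 applies with $\delta\le p+\pi(r_R)<p+1/r_{R+1}$. Hence $(p+1/r_{R+1},\ pr_1+2)$ is $R$-exact.

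By (4), $\log^{(R)}r_{R+1}=(1+o(1))r_1\log(1/p)$ for fixed $R$ as $r_1\to\infty$. For fixed large $r_1$, it gives $\log^*r_{R+1}\ge R-\mathcal O(1)$. These are the upper bounds on rate and rounds. The bound $\mathcal O(1/J)$ for $d\ge q$ follows from the preceding proof. □

## 4. LOWER BOUNDS

The bounds in Sections 4.1–4.3 hold for every $N$. Randomized protocols are covered by conditioning on their random choices.

### 4.1. Accounting by leverage scores

The *leverage score* of a column $f$ of a matrix $F$ is

$$
f^T(FF^T)^+f=\min\{\|v\|^2:Fv=f\}.
$$

It equals the corresponding diagonal entry of the projector onto the row space of $F$. Thus the scores depend only on the row space and sum to the rank. Adding columns cannot increase a score.

Let $T$ be the support of $z_c$, and let $S_i$ be the set of sensors that are not clean at $i$. For a parameter $\tau\in(0,1]$, write

$$
z_c(i)=1_{\{i\in T\}}\big(\sqrt{1-\tau}\,w_i+\sqrt\tau\,\xi_{i0}\big),\qquad z_j(i)=1_{\{j\in S_i\}}\,\xi_{ij},
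$$

with independent standard Gaussians $w_i,\xi_{i0},\xi_{ij}$. We reveal $\omega=(T,S_1,\dots,S_N,w)$ to the decoders. What remains unknown is the standard Gaussian vector $\xi$ consisting of the $\xi_{i0}$ with $i\in T$ and the $\xi_{ij}$ with $j\in S_i$.

Up to a known offset, the board is $F\xi$, where each row of $F$ is determined by $\omega$ and the earlier rounds. Conditioning a Gaussian vector on adaptively chosen linear observations gives the same law as if the realized rows had been fixed in advance. This follows by conditioning on one observation at a time. Hence $\xi$ has posterior covariance $I-\Pi$, where $\Pi$ projects onto the row space of $F$.

Let $\ell_{i0}$ and $\ell_{ij}$ be the leverage scores of $F$, with value zero for absent columns. Define

$$
u=\frac1N\mathbb E\sum_{i\in T}(1-\ell_{i0}),\qquad \lambda=\frac1N\mathbb E\sum_i\sum_{j\ge1}\ell_{ij}.
$$

Here $u$ measures how much of the common component stays hidden, and $\lambda$ measures how much of the board is spent on innovations. Since $\operatorname{rank}F\le dN$,

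$$
q-u+\lambda\le d. \tag{5}
$$

**Lemma 4.1.** *Put*

$$
\beta=p+(1-p)u-m-2d\Big(\tau+\frac1J\Big)-\frac1{2\sqrt J}.
$$

*Every protocol satisfies $\mathcal E\ge\tau\beta$ and $J^{-1}\sum_j\mathbb P(\widehat x_j\ne x_j)\ge\beta$.*

*Proof.* Let $I_j=T\cup\{i:j\in S_i\}$. For $i\in I_j$, the unknown part of $x_j(i)$ is $\sigma_{ij}\langle\psi_{ij},\xi\rangle$, where $\sigma_{ij}^2\ge\tau$ and $\psi_{ij}$ is a unit vector. For fixed $j$, these vectors are orthonormal. Set

$$
Y_j=\sum_{i\in I_j}\operatorname{Var}\big(\langle\psi_{ij},\xi\rangle\mid\omega,b,y_j\big)\in[0,N].
$$

The conditional squared error of sensor $j$ is at least $\tau Y_j$. If $Y_j>0$, the posterior of $x_j$ has no atoms, so the sensor errs almost surely. It therefore suffices to show that $\mathbb E\sum_jY_j\ge JN\beta$.

Observing $y_j$ adds a projector of rank at most $M$ to $\Pi$. Consequently,

$$
Y_j\ge\sum_{i\in I_j}\big(1-\|\Pi\psi_{ij}\|^2\big)-M.
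$$

If $j\notin S_i$, then $\|\Pi\psi_{ij}\|^2=\ell_{i0}$. Otherwise $\|\Pi\psi_{ij}\|^2\le2\ell_{ij}+2\tau\ell_{i0}$. Averaging over $j$ gives

$$
\frac1J\sum_jY_j\ge\sum_i\frac{|S_i|}J+\sum_{i\in T}\Big(1-\frac{|S_i|}J\Big)(1-\ell_{i0})-M-2dN\Big(\tau+\frac1J\Big).
$$

Take expectations, using $\mathbb E|S_i|/J=p$ and $\mathbb E\big||S_i|/J-p\big|\le1/(2\sqrt J)$. □

*Proof of Theorem 3.1(c).* By (5), $u\ge(q-d)_+$. Put $\Delta=m_{\rm av}(d)-m$ and $\tau=\min\{1,\Delta/(8d)\}$. Then $\beta\ge\Delta/2$ for large $J$, whatever the number of rounds. □

### 4.2. Reduction to one coordinate

From now until Section 4.4, let $\tau=\theta p/J$ with $0<\theta\le1/2$. Fix $i$, and condition on $\omega'$, which is all of $\omega$ except $S=S_i$. The set $S$ still contains each sensor independently with probability $p$.

Enlarge $F$ to include the coefficient column of $x_j(i)$ for every $j$, whether or not $j\in S$. Apply Gram–Schmidt to the rows of the enlarged matrix in their order of appearance. Discard dependent rows, since earlier answers determine theirs. We obtain a matrix $[G\ \ H]$ with

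$$
GG^T+HH^T=I,
$$

where the columns $g_1,\dots,g_J$ of $G$ belong to $\xi_{i1},\dots,\xi_{iJ}$. The same row operations turn the board, minus its offset, into a vector $o$. The rows used in each round are determined by the entries of $o$ from earlier rounds.

A superscript $(t)$ will denote restriction to the rows of the first $t$ rounds. Put $r^{(t)}=\|G^{(t)}\|_F^2$.

The score of $g_j$ in $[G\ \ H]$ is $\|g_j\|^2$, and deleting columns cannot lower it. Thus, for every $t$,

$$
\sum_{j\ge1}\ell_{ij}\ge\sum_{j\in S}\|g_j^{(t)}\|^2. \tag{6}
$$

The matrix $G^{(1)}$ does not depend on $S$, so the right side has conditional mean $pr^{(1)}$ when $t=1$. Moreover, $r^{(1)}$ is a sum of leverage scores, so adding $i$ to $T$ cannot increase it. Write $\mathbb E'$ for the average over a uniform $i$ and over $\omega'$ conditioned on $i\in T$. We have shown that

$$
\lambda\ge p\,\bar r,\qquad\text{where }\ \bar r=\mathbb E'r^{(1)}. \tag{7}
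$$

Now suppose that $i\in T$. The column of $\xi_{i0}$ is $a=\sqrt\tau\,G\mathbf 1$, and it is one of the columns of $H$. Define

$$
\Sigma_S=I-\sum_{j\notin S}g_jg_j^T,\qquad\Gamma_S=\Sigma_S-aa^T.
$$

Then $0\preceq\Gamma_S\preceq\Sigma_S\preceq I$ and $\ell_{i0}=a^T\Sigma_S^+a$. The matrix determinant lemma gives $\det\Gamma_S=(1-\ell_{i0})\det\Sigma_S\le1-\ell_{i0}$. Consequently,

$$
u\ge q\,\mathbb E'Z_R,\qquad\text{where }\ Z_t=\mathbb E\big[\det\Gamma_S^{(t)}\mid\omega'\big]. \tag{8}
$$

The next lemma is the source of the curve (1). It uses the known fact that determinants and adjugates commute with expectation under independent sampling of rank-one terms; see [18].

**Lemma 4.2.** *Hold $G$ and $o$ fixed, and put $r=\|G\|_F^2$. Averaging over $S$ alone, with singular $\Gamma_S$ contributing zero, we have*

$$
\mathbb E_S\Big[\det\Gamma_S\;e^{-\frac12o^T(\Gamma_S^{-1}-I)o}\Big]\ge(1-\theta)\,\varphi(r)\,e^{-\|G^To\|^2/p}.
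$$

*Proof.* Let $\bar\Sigma=I-(1-p)GG^T$ and $\bar\Gamma=\bar\Sigma-aa^T$ be the means of $\Sigma_S$ and $\Gamma_S$. Since $aa^T\preceq\tau JGG^T=\theta pGG^T$ and $GG^T\preceq I$,

$$
\bar\Gamma\succeq I-(1-p/2)GG^T\succ0,\qquad\bar\Gamma^{-1}-I\preceq(2/p)\,GG^T. \tag{9}
$$

Both $\det\Gamma_S$ and $o^T\operatorname{adj}(\Gamma_S)o=\det(\Gamma_S+oo^T)-\det\Gamma_S$ are affine in each indicator $1_{\{j\in S\}}$. Their means are therefore their values at $\bar\Gamma$.

It follows that the weights $\mathbb P(S)\det\Gamma_S/\det\bar\Gamma$ form a probability distribution. Since $\operatorname{adj}\Gamma_S\succeq0$ also for singular $\Gamma_S$, the weighted mean of $o^T\Gamma_S^{-1}o$ is at most $o^T\bar\Gamma^{-1}o$. By Jensen's inequality and (9), the expectation in the lemma is at least $\det\bar\Gamma\cdot e^{-\|G^To\|^2/p}$.

Next, $\bar\Sigma\succeq pI$ and $\|a\|^2\le\theta p$. Hence

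$$
\det\bar\Gamma=(1-a^T\bar\Sigma^{-1}a)\det\bar\Sigma\ge(1-\theta)\prod_k\big(1-(1-p)\mu_k\big),
$$

where the eigenvalues $\mu_k\in[0,1]$ of $GG^T$ sum to $r$. The logarithm of the product is concave in $\mu$. Its minimum under these constraints is attained at an extreme point, where at most one $\mu_k$ is fractional. There the product equals $\varphi(r)$. □

Taking $G=G^{(1)}$ and $o=0$ yields

$$
Z_1\ge(1-\theta)\,\varphi(r^{(1)}). \tag{10}
$$

*Proof of the lower bound in Theorem 3.1(b).* For $R=1$, (8), (10), and convexity give $u\ge(1-\theta)q\varphi(\bar r)$. If $\bar r\le\rho$, this is at least $(1-\theta)q\varphi(\rho)$. If $\bar r>\rho$, then (5) and (7) give $u\ge q+p\rho-d=q\varphi(\rho)$. In both cases $u\ge(1-\theta)q\varphi(\rho)$.

Put $\Delta=m_{\rm ex}(d)-m$ and $\theta=\Delta/2$. Then $\beta\ge\Delta/4$ as soon as $4d/J+1/(2\sqrt J)\le\Delta/4$. By Lemma 4.1, the average failure probability is at least $\Delta/4$, and

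$$
\mathcal E\ge\frac{p\,\Delta^2}{8J}.\qquad\square
$$

### 4.3. Several rounds

Later rows can depend on $S$, because the board may reveal which sensors are clean. We control this dependence by comparison with a board generated when no sensor is clean at $i$. Take $\theta=1/2$.

**Lemma 4.3.** *Fix $i$ and $\omega'$ with $i\in T$. Suppose that $\mathbb E[\sum_{j\ge1}\ell_{ij}\mid\omega']\le\kappa$, where $\kappa\ge1$. If $t<R$ and $Z_t>0$, then*

$$
\log(1/Z_{t+1})\le C_p\,\kappa\,Z_t^{-1}\log(6/Z_t),
$$

*where $C_p\ge1$ depends only on $p$.*

*Proof.* Let $\mathbb P$ be the true law of $(S,o)$ given $\omega'$. Under a second law $\mathbb Q$, let $S$ have the same distribution, but generate $o$ independently, by running the protocol with $S_i=\{1,\dots,J\}$. Since $[G\ \ H]$ has orthonormal rows, each entry of $o$ is standard Gaussian given its predecessors under $\mathbb Q$.

Multiply the successive conditional Gaussian densities, using the fact about adaptive observations from Section 4.1. For any initial set of rounds, on the event $\det\Sigma_S>0$, this gives the likelihood ratio

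$$
\Lambda=\frac{d\mathbb P}{d\mathbb Q}=(\det\Sigma_S)^{-1/2}e^{-\frac12o^T(\Sigma_S^{-1}-I)o}.
$$

Off this event $\det\Gamma_S=0$, so nothing there contributes to the quantities $Z_t$. From $\Gamma_S\preceq\Sigma_S\preceq I$ we obtain

$$
\det\Gamma_S\;e^{-\frac12o^T(\Gamma_S^{-1}-I)o}\le\Lambda\det\Gamma_S\le1. \tag{11}
$$

In the rest of the proof, $G$, $o$, and $r$ refer to the first $t+1$ rounds. Set $L=12\kappa/(pZ_t)$.

*Step 1: $r$ is often at most $L$ under $\mathbb Q$.* Let $Y=\sum_{j\in S}\|g_j\|^2$, which is a function of $S$ and $o^{(t)}$. Split the expectation defining $Z_t$ according to whether $Y>pL/2$. The upper bound in (11) gives

$$
Z_t\le\mathbb P(Y>pL/2)+\mathbb Q(Y\le pL/2).
$$

By (6) and Markov's inequality, the first term is at most $2\kappa/(pL)$. Under $\mathbb Q$, given $o$, the variable $Y$ has mean $pr$ and variance at most $pr$. By Chebyshev's inequality, the second term is at most $\mathbb Q(r\le L)+4/(pL)$. Therefore $\mathbb Q(r\le L)\ge Z_t/2$.

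*Step 2: $G^To$ is then rarely large.* We use a standard exponential supermartingale. Let $h_k^T$ be the $k$th row of $G$, and set

$$
X_k=\sum_{l\le k}o_lh_l,\qquad\alpha_k=L+\sum_{l\le k}\|h_l\|^2.
$$

The vector $h_k$ is determined before $o_k$ is drawn. Gaussian integration gives

$$
\mathbb E_{\mathbb Q}\big[e^{\|X_k\|^2/(2\alpha_k)}\mid o_1,\dots,o_{k-1}\big]
=\sqrt{\frac{\alpha_k}{\alpha_{k-1}}}\exp\Big(\frac{\|X_{k-1}\|^2}{2\alpha_k}+\frac{\langle X_{k-1},h_k\rangle^2}{2\alpha_k\alpha_{k-1}}\Big).
$$

By Cauchy–Schwarz, the last exponent is at most $\|X_{k-1}\|^2/(2\alpha_{k-1})$. Thus $\alpha_k^{-1/2}e^{\|X_k\|^2/(2\alpha_k)}$ is a supermartingale, and

$$
\mathbb E_{\mathbb Q}\big[1_{\{r\le L\}}e^{\|G^To\|^2/(4L)}\big]\le\sqrt2.
$$

By Markov's inequality and Step 1, the event

$$
\big\{r\le L,\ \ \|G^To\|^2\le4L\log(6/Z_t)\big\}
$$

has $\mathbb Q$-probability at least $Z_t/2-\sqrt2Z_t/6\ge Z_t/4$.

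*Step 3: return to $\mathbb P$.* We have $Z_{t+1}=\mathbb E_{\mathbb Q}[\Lambda\det\Gamma_S]$. Under $\mathbb Q$, the set $S$ is independent of $(G,o)$, so we may apply the lower bound in (11) and then Lemma 4.2. Restricting to the event of Step 2 gives

$$
Z_{t+1}\ge\frac{Z_t}8\,p^L\exp\Big(-\frac{4L}p\log\frac6{Z_t}\Big).
$$

Substituting the value of $L$ proves the lemma. □

*Proof of the lower bounds in Theorem 3.2.* By (5) and (7), $\lambda\le d$ and $\bar r\le d/p$. The $\mathbb E'$-mean of $\mathbb E[\sum_{j\ge1}\ell_{ij}\mid\omega']$ is at most $d/q$.

Put $\kappa=2(d+1)^2/q$. Under the distribution defining $\mathbb E'$, Markov's inequality shows that $r^{(1)}\le(d+1)/p$ with probability at least $1/(d+1)$. It also shows that the hypothesis of Lemma 4.3 fails with probability at most $1/(2(d+1))$. So both conditions hold with probability at least $1/(2(d+1))$. When they do, (10) and Lemma 4.3 give $Z_t\ge1/W_t$, where

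$$
W_1=2p^{-(d+1)/p},\qquad W_{t+1}=\exp\big(C_p\kappa W_t\log(6W_t)\big).
$$

By (8),

$$
(1-p)u\ge\epsilon_R(d):=\frac{(1-p)q}{2(d+1)W_R}.
$$

Suppose that $m=p+\epsilon$ with $\epsilon<\epsilon_R(d)$. Then $\beta$ is bounded below by a positive constant for large $J$. By Lemma 4.1, $(m,d)$ is not $R$-exact and $\mathcal E_R(m,d,J)\ge c/J$.

For fixed $R$ and $d\to\infty$, we have $\kappa=\mathcal O(\log^2W_1)$, and hence $\log W_{t+1}=W_t^{1+o(1)}$. It follows that

$$
\log^{(R)}\big(1/\epsilon_R(d)\big)=(1+o(1))\,(d/p)\log(1/p).
$$

For fixed $\eta\in(0,1)$ and small $\epsilon$, the choice $d=(1-\eta)p\log^{(R)}(1/\epsilon)/\log(1/p)$ therefore satisfies $\epsilon<\epsilon_R(d)$. Reducing $d$ cannot help a protocol, so the first two assertions follow.

For fixed $d$, we have $W_{t+1}\le\exp(W_t^2)$ after a bounded number of steps. Hence $\log^*(1/\epsilon_R(d))\le R+\mathcal O(1)$, which proves the last assertion. □

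### 4.4. A variation: random measurement matrices

Showdown samples a small fraction of the coordinates directly. One might prefer dense random matrices throughout, as in [3]. In one round, this raises the communication rate from order $\log(1/\epsilon)$ to order at least $1/\epsilon$.

**Theorem 4.4.** *Let $0<\epsilon\le(1-p)q/2$. Restrict to protocols in which every $M$ columns of each $\Phi_j$ are linearly independent, as holds almost surely for Gaussian matrices. If $(p+\epsilon,d)$ is 1-exact within this class, then*

$$
d\ge\frac{p(1-p)q}{16\,\epsilon}.
$$

*Proof.* Fix $J$ and put $A_j=B_{j,1}\Phi_j$. Let $E_0$ be the whole board space, and define

$$
E_j=\{v\in E_{j-1}:A_j^Tv\text{ vanishes on the support of }z_j\}.
$$

The space $A_j^TE_j$ lies in the row space of $\Phi_j$. Hence, with probability tending to one as $N\to\infty$,

$$
\dim A_j^TE_j\le(M-\|z_j\|_0)_+\le2\epsilon N.
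$$

We next bound the number of $j$ with $A_j^TE_j\ne0$. Starting from $E=E_{j-1}$, expose the support of $z_j$ one coordinate at a time. Every nonzero vector in the row space of $\Phi_j$ has more than $N-M$ nonzero entries. So during the first $N-M$ steps, as long as $A_j^TE\ne0$, we can choose an unexposed coordinate on which $A_j^TE$ does not vanish. It belongs to the support with probability $p$. In that case we impose its constraint, which lowers $\dim E$ by one.

If $A_j^TE_j\ne0$, this process lasts all $N-M\ge(1-p)N/2$ steps. Outside an event of vanishing probability, each such $j$ thus lowers the dimension by at least $p(1-p)N/4$. There are then at most $4d/(p(1-p))$ such sensors. With $\bar A=\sum_jA_j$, we obtain

$$
\dim\bar A^TE_J\le\sum_j\dim A_j^TE_j\le\frac{8\epsilon dN}{p(1-p)}.
$$

Now let $\tau\to0$ in Section 4.1, with $N$ fixed. The innovation columns span $E_J^\perp$. By the minimum-norm formula, their scores converge to their scores in the absence of the common columns, which sum to $\dim E_J^\perp$. Hence $\sum_i\ell_{i0}$ tends to $\operatorname{rank}F-\dim E_J^\perp\le\dim\bar A^TE_J$.

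By Lemma 4.1 and the bound on $\epsilon$, the average failure probability is at least

$$
\frac{(1-p)q}2-\frac{8\epsilon d}p-\frac{2d}J-\frac1{2\sqrt J}-o(1).
$$

Letting $N\to\infty$ and then $J\to\infty$ proves the theorem. □

## 5. NUMERICAL EXAMPLE

We evaluate the asymptotic formulas at $p=0.05$ and $q=0.2$, the sparsity rates of an example in [1]. Table 1 lists the first corners of the one-round boundary.

| Readings posted $r$ | Communication rate $d_r$ | Sensing rate $m_r$ |
|---|---|---|
| 0 | 0 | 0.24 |
| 1 | 0.24 | 0.0595 |
| 2 | 0.2995 | 0.050475 |
| 3 | 0.349975 | 0.05002375 |

**Table 1.** Corners of the exact recovery boundary.

At $d=0.2$, the error stays bounded away from zero for $m<0.05$. It has order $1/J$ between $0.05$ and approximately $0.0896$, and recovery is exact above that value. At $m=0.050024$, Showdown is exact in one round with $d=0.35$, whereas Gaussian measurement matrices require $d>24$.

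## 6. DISCUSSION

The theorems include $q=1$, the model with a dense common component called JSM-3 in [1]. There the corners are $(1+pr-p^r,\ p+(1-p)p^r)$. Thus $N$ community measurements, the number suggested in [3], give error $\mathcal O(1/J)$ at every sensing rate above $p$. They give exact recovery in one round above the rate $2p-p^2$, and not below it.

The results have three main limitations. First, the lower bounds use Gaussian amplitudes and linear aggregation, so they do not cover sensors that transmit nonlinear functions of their measurements. Second, Showdown needs the sparsity basis at sensing time, and its constants and required network size grow near the boundary. Third, for $R\ge2$ we have located the exact recovery boundary only asymptotically as $m\to p$. Finding it at every sensing rate remains open.
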